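# Tensor Completion with Nearly Linear Samples Under Arbitrary Sampling Given Weak Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Completing a noisy order-$t$ tensor in polynomial time is believed to require about $n^{t/2}$ entries. Yu and Xi showed that weak side information lowers this to $n^{1+\kappa}$ when entries are sampled uniformly and the noise has mean zero. We show that nearly linear sample complexity is possible under every sampling distribution. For tensors of constant CP-rank with random factors, one weight vector per mode gives consistent polynomial time estimation from $n\,\mathrm{polylog}(n)$ entries drawn from an arbitrary unknown distribution. If the side information is instead a noisy copy of the factors in $t-2$ modes, with second moment $\sigma^2$, then no assumption on the data is needed. In that case $\tilde O(n\sigma^{2(t-2)})$ samples suffice to compete with the best bounded-norm tensor having those factors, for every joint distribution of positions and values. Under the noisy XOR conjecture, this exponent is optimal for $\sigma^2\le\sqrt n$, and we determine exactly which finite side information channels permit nearly linear sample complexity in this setting.

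## 1 Introduction

Purchase records, traffic measurements and evolving networks are indexed by several coordinates at once, and only a small fraction of the possible combinations is ever recorded. Tensor completion uses low rank structure to predict the rest. An order-$t$ tensor of constant rank and side length $n$ has $O(n)$ parameters. Efficient algorithms for noisy data nevertheless use about $n^{t/2}$ entries [5, 15], and the hardness of random XOR suggests that they must [5].

Yu and Xi [18] found that a little side information removes this gap. Given one vector per mode that is correlated with each latent factor, they average the tensor down to $n\times n$ matrices. They obtain a consistent estimate from $n^{1+\kappa}$ uniformly sampled entries, for any $\kappa>0$.

Uniform sampling is what makes those averages converge, and it rarely holds in applications. A customer may shop in a single store, and a product may be sold in a single season. For matrices this causes no difficulty, since max-norm regression needs $O(n)$ samples under every distribution and every noise model [16]. We ask whether weak side information makes tensors as tractable as matrices in this stronger sense, and we show that it does.

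### 1.1 Related Literature

Apart from [18], the closest result is that of Li and Ng [13]. They obtain nearly linear sample complexity for order three from an accurate estimate of one subspace, again under uniform sampling. Nearly linear bounds are also known when the analyst designs the sampling scheme [14, 19]. For general sampling distributions, $O(n)$ samples suffice statistically [9], but the estimators are not known to be efficiently computable. Algorithms that refute XOR instances on arbitrary hypergraphs need about $n^{t/2}$ constraints to run in polynomial time [1, 11]. We know of no earlier polynomial time, nearly linear guarantee for $t\ge3$ under arbitrary sampling with inexact side information.

Our second model of side information extends the noisy advice model for constraint satisfaction [8, 10]. Ghoshal, Makarychev and Makarychev [10] use such advice to solve nearly satisfiable Max 3-Lin instances of large average degree, and they give evidence that the same is impossible for Max 4-Lin. Their hardness result concerns algorithms that output an assignment. Our estimators need not have low rank, which lets us treat every order and every noise level.

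The separation of frequent from rare index patterns appears in [10, 11], and related partitions into regular parts appear in [3]. We iterate a matrix concentration inequality as in [4]. We also use the Frank–Wolfe method [12], Occam's razor [6], and the equation resolution technique of Bresler and Harbuzova [7]. The plan of collapsing the tensor, comparing indices and averaging over neighbors is due to [18].

### 1.2 Contributions

Theorem 1 shows that the weight vectors of [18] suffice for CP models under every sampling distribution, using $n\,\mathrm{polylog}(n)$ samples. It needs neither orthogonal factors nor a Lipschitz condition.

Theorem 2 makes no assumption on the data. The factors are arbitrary, the sampling may depend on them, and the values need not come from a low rank tensor. The side information is a copy of the factors in all but two modes, corrupted by independent noise of any magnitude.

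Theorems 3 and 4 are converses to Theorem 2 under the noisy XOR conjecture. They show that its sample exponent is optimal and that its condition on the side information is necessary.

## 2 Preliminaries

Fix $t\ge3$. We observe $m$ independent samples $(\mathbf i(s),Y(s))$, each consisting of a position $\mathbf i=(i_1,\dots,i_t)\in[n]^t$ and a value. Error is measured on a fresh sample from the same distribution. For $S\subseteq[t]$, we write $\mathbf i_S$ for the restriction of $\mathbf i$ to $S$, and $N(\mathbf i_S)$ for the number of samples that agree with it. Given numbers $\tau_\ell$, we put $\tau_J=\prod_{\ell\in J}\tau_\ell$. The letter $C$ denotes constants depending only on $t$.

Let $\nu$ be a probability measure on a finite set $\Sigma$, and write $\nu[f]$ for the mean of $f$. Given a row map $\alpha$ and a column map $\alpha'$ on $\Sigma$, the *cut norm* is
$$\|f\|_\square=\max_{u,v}\ \nu[f\,u(\alpha)\,v(\alpha')],$$
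where $u,v$ range over functions with values in $[-1,1]$. The maximum is attained at sign-valued functions. For a further map $k$, the *collision probability* is
$$\mathrm{coll}(k\mid\alpha)=\sum_s\nu(s)\,\nu\big(k=k(s)\mid\alpha=\alpha(s)\big).$$

We use four standard facts.

**(F1)** A polynomial time algorithm finds signs $u,v$ with $\nu[f\,u(\alpha)v(\alpha')]\ge c_0\|f\|_\square$, where $c_0\in(0,1)$ is an absolute constant [2].

**(F2)** To *regress $X$ on $(\alpha,\alpha')$ with radius $L$* is to minimize $\nu[(X-\hat M)^2]$ over functions $\hat M=\langle u_\alpha,v_{\alpha'}\rangle$, where all vectors have squared norm at most $L$. This is a semidefinite program, which we solve to accuracy $1/n$. Grothendieck's inequality (see [2]) gives $|\nu[fM]|\le2L\|f\|_\square$ for every feasible $M$. Comparing objective values, every feasible $M$ therefore satisfies
$$\nu[(\hat M-M)^2]\le2\nu[(X-M)(\hat M-M)]+\tfrac1n\le8L\|X-M\|_\square+\tfrac1n .$$

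**(F3)** Let $X_k$ be independent mean zero $d_1\times d_2$ matrices with $\|X_k\|\le b$. Put $v=\max(\|\sum\mathbb EX_kX_k^T\|,\|\sum\mathbb EX_k^TX_k\|)$. Then [17, Theorem 6.1.1]
$$\mathbb E\Big\|\sum X_k\Big\|\le\sqrt{2v\log(d_1+d_2)}+\tfrac13b\log(d_1+d_2).$$

**(F4)** Consider $\mathcal N$ averages, each of $m$ independent mean zero variables bounded by $b$. By Hoeffding's lemma, their expected maximum is at most $b\sqrt{2\log\mathcal N/m}$.

## 3 Key Intuition in a Simple Setting

Let $T=u_1\otimes u_2\otimes u_3$ be a sign tensor, and let $W(k)$ be independent signs with mean $\mu u_3(k)$. A value $Y$ observed at $(i,j,k)$ gives the unbiased estimate $YW(k)/\mu$ of $u_1(i)u_2(j)$. This is the collapsing step of [18]. However, the same $W(k)$ is used whenever $k$ recurs. If $i$ only ever appears with one $k$, the error in row $i$ never averages out.

Such rows can be handled without side information. Call $k$ frequent for $i$ if it occurs in at least a $\tau$ fraction of the samples containing $i$. There are at most $n/\tau$ frequent pairs, so we can treat each pair $(i,k)$ as one row of a slightly larger matrix. The same applies to frequent pairs $(j,k)$. On the remaining samples, no $k$ carries much of any row or column, and the errors cancel in cut norm once $\tau\ll\mu^2/\log n$. Each case costs $\tilde O(n/\mu^2)$ samples.

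For higher orders, one sample can contain indices of both kinds, and their dependencies can overlap. The individual factors are also no longer identifiable. Our algorithms therefore learn only certain products of factors.

### 3.1 Two Forms of Side Information

When the factors are random, their own fluctuations separate the rank-one components, and one weight vector per mode is enough. When the factors and the data are adversarial, the only randomness left is the noise in the side information. We then need a noisy estimate of each factor, although it may be very poor. Theorem 4 shows that this stronger requirement cannot be avoided.

## 4 Algorithms

### 4.1 Formal Algorithm Statement for Weight Vectors

Algorithm 1 receives weight vectors $W_\ell\in[-1,1]^n$ and a query position. It appends the query to the samples and shuffles the resulting list, which has length $m'=m+1$. All counts $N$ refer to this list. Each sample receives an independent fair bit $b(s)$, and the query receives the bit $0$. Set
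$$\zeta=\log^{-6}n,\quad L=\lceil\sqrt{\log\log n}\,\rceil,\quad\theta_0=1,\quad P_u=(1+1/\theta_u)^{t^2},\quad\theta_{u+1}=\zeta^2/P_u .$$

**Phase 1 (Computing signatures).**

*Step 1: Split the list into classes.* The *level* of a sample is the least $u<t^2$ such that none of its $t(t-1)$ ratios $N(i_y,i_z)/N(i_y)$ lies in $[\theta_{u+1},\theta_u)$. For each ordered pair $y\ne z$, record $0$ if the ratio is below $\theta_u$. Otherwise record the rank of $i_z$ among the mode-$z$ indices $j$ with $N(i_y,j)\ge\theta_uN(i_y)$. Samples with the same level and records form a *class*. Discard each class of level $u$ that has fewer than $\zeta m'/P_u$ members.

The remaining steps run separately in each retained class $\mathcal C$, with $\nu$ uniform on $\mathcal C$. Write $z\preceq y$ if $i_z$ is a function of $i_y$ on $\mathcal C$. This relation is a preorder. Choose a maximal mode $o$, and let $\mathcal Z=\{z:z\not\preceq o\}$.

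*Step 2: Collapse.* For each $z\in\mathcal Z$, let $F=\{\ell:\ell\not\preceq o,\ \ell\not\preceq z\}$. Regress
$$X(s)=2b(s)Y(s)\prod_{\ell\in F}W_\ell(i_\ell(s))$$
on $(i_o,i_z)$ with radius $L$, obtaining $\hat M_z$.

*Step 3: Estimate similarities.* Let $\nu_2$ be the law of $(s,s')$, where $s\sim\nu$ and $s'$ is uniform among members of $\mathcal C$ with $i_o(s')=i_o(s)$. Under $\nu_2$, regress $\hat M_z(s)\hat M_z(s')$ on $(i_z(s),i_z(s'))$ with radius $L$, obtaining $\hat K_z$.

*Step 4: Compare with landmarks.* For each value of $i_o$, draw independent uniform landmarks $s_1,\dots,s_L$ from the members of $\mathcal C$ with that value. The *signature* of $s$ consists of $i_o(s)$ and the numbers $\hat K_z(s,s_j)$ for $z\in\mathcal Z$ and $j\le L$, rounded to multiples of $1/L$.

**Phase 2 (Neighbor averaging).** Average the values of the other samples that have bit $0$ and share the query's class and signature. Output $0$ if there are none or if the query was discarded.

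### 4.2 A Variation for Arbitrary Data

Algorithm 2 receives matrices $W_3,\dots,W_t\in\mathbb R^{n\times d}$, noise levels $\sigma_\ell\ge1$, a radius $R\ge1$, an accuracy $\epsilon\in(0,1)$ and a loss $\phi$. Here $\nu$ is uniform on the $m$ samples. Set
$$\gamma=\frac\epsilon R,\quad I=\lceil\gamma^{-2}\rceil,\quad H=\Big\lceil\frac{tI}{\gamma}\Big\rceil,\quad V_\ell=\frac{H\sigma_\ell^2}{\gamma},\quad\tau_\ell=\frac{\gamma^2}{V_\ell\log 2m}.$$

**Phase 1 (Preparing the data).**

*Step 1: Build a dictionary.* Consider sets $S=\{\ell\}\cup J$, where $J\subseteq\{3,\dots,t\}$ contains only modes larger than $\ell$. Call the pattern $\mathbf i_S$ *frequent* if $J=\emptyset$ or if $N(\mathbf i_S)\ge\tau_JN(i_\ell)>0$.

*Step 2: Parse positions.* Every $\mathbf i\in[n]^t$ determines an ordered partition $\pi(\mathbf i)=(S_1,\dots,S_p)$ of $[t]$ as follows. Let $\ell$ be the smallest unassigned mode. The next block is a largest set $S=\{\ell\}\cup J$ of unassigned modes for which $\mathbf i_S$ is frequent, with ties broken lexicographically. Thus $1\in S_1$ and $2\in S_2$. Write $S_{>j}=S_{j+1}\cup\dots\cup S_p$.

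*Step 3: Split the side information.* Obtain $\bar W_\ell$ from $W_\ell$ by zeroing the entries of magnitude above $\sigma_\ell^2/\gamma$. Give each row an independent uniform color in $[H]$. The $k$-th *draw* consists of the matrices
$$Z_\ell(i,a)=(H-k+1)\,\mathbf 1[\text{row }(\ell,i)\text{ has color }k]\,\bar W_\ell(i,a).$$

**Phase 2 (Fitting residuals).** The following subroutine takes $g:[m]\to[-1,1]$ and uses the next $t-1$ draws, which we denote by $Z^{(2)},\dots,Z^{(t)}$. For each $\mathbf a=(a_3,\dots,a_t)\in[d]^{t-2}$ and each partition $\pi$, put
$$g_\pi=g\,\mathbf 1[\pi(\mathbf i)=\pi],\qquad Z_{>j}=\prod_{\ell\in S_{>j}}Z^{(j)}_\ell(i_\ell,a_\ell).$$

1. Use (F1) to choose sign functions $v_1(\mathbf i_{S_1})$ and $v_2(\mathbf i_{S_2})$ that approximately maximize $\nu[g_\pi v_1v_2Z_{>2}]$.
2. For $j=3,\dots,p$, choose the sign function $v_j(\mathbf i_{S_j})$ that maximizes $\nu[g_\pi v_1\cdots v_jZ_{>j}]$.

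Unseen patterns receive the sign $+1$. Define $h_{\mathbf a}(\mathbf i)=v_1\cdots v_p$ using the functions chosen for $\pi(\mathbf i)$. The subroutine returns the $h_{\mathbf a}$ with the largest value of $\nu[gh_{\mathbf a}]$.

Let $\phi_\epsilon(x,y)=\frac1{2\epsilon}\int_{-\epsilon}^{\epsilon}\phi(x+w,y)\,dw$ and $T_0=0$. For $k=1,\dots,I$, apply the subroutine to $g_k(s)=-\partial_x\phi_\epsilon(T_{k-1}(\mathbf i(s)),Y(s))$, obtain $h_k$, and set
$$T_k=(1-\eta_k)T_{k-1}+\eta_k\frac R{c_0}h_k,\qquad\eta_k=\frac2{k+1}.$$
The output is $\hat T=T_I$.

## 5 Theoretical Guarantees

Our first assumption includes the orthogonal CP model of [18], after rescaling the factors.

**Assumption 1 (Random factors and weight vectors).** The pairs $(q_\ell(i),W_\ell(i))\in[-1,1]^r\times[-1,1]$ are independent, with a law that depends only on $\ell$. Each $G_\ell=\mathbb E\,q_\ell q_\ell^T$ is positive definite, and each $\mu_{\ell a}=\mathbb E\,q_{\ell a}W_\ell$ is nonzero. For fixed nonzero $\lambda_1,\dots,\lambda_r$,
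$$T(\mathbf i)=\sum_{a=1}^r\lambda_a\prod_{\ell=1}^tq_{\ell a}(i_\ell).$$

**Assumption 2 (Arbitrary sampling).** Positions are drawn from any distribution $\mathcal D$ on $[n]^t$, independently of the factors and weights. Given all of these, the values are independent, lie in $[-1,1]$, and have means $T(\mathbf i(s))$.

**Theorem 1.** *There is a constant $C=C(t)$ such that, under Assumptions 1 and 2, Algorithm 1 with $m=\lceil n\log^Cn\rceil$ samples runs in polynomial time and satisfies*
$$\mathbb E\,\mathbb E_{\mathbf i\sim\mathcal D}\big(\hat T(\mathbf i)-T(\mathbf i)\big)^2\to0\qquad(n\to\infty),$$
*uniformly over $\mathcal D$ and the noise distribution.*

The next assumption replaces both of the previous ones.

**Assumption 3 (Noisy factors).** For $\ell=3,\dots,t$, there is an arbitrary unknown matrix $Q_\ell\in[-1,1]^{n\times d}$ such that $\mathbb EW_\ell=Q_\ell$ and $\mathbb EW_\ell(i,a)^2\le\sigma_\ell^2$. The rows of $W_3,\dots,W_t$ are independent of one another and of the samples.

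Let $\mathcal A$ be the set of tensors $u\otimes v\otimes Q_3(\cdot,a_3)\otimes\cdots\otimes Q_t(\cdot,a_t)$ with $u,v\in[-1,1]^n$, and let $\mathcal T_R=R\,\mathrm{conv}(\mathcal A)$. This class contains every Tucker tensor $(Q_1\otimes\cdots\otimes Q_t)\cdot\Lambda$ whose core has entrywise norm $\|\Lambda\|_1\le R$, for any $Q_1,Q_2$ with entries in $[-1,1]$. The ranks may be unbalanced, and there is no condition on singular values.

**Theorem 2.** *Let $(\mathbf i,Y)$ have any distribution, and let $\phi(x,y)$ be convex and 1-Lipschitz in $x$, with finite risk $\mathcal L(T)=\mathbb E\,\phi(T(\mathbf i),Y)$. Suppose that Assumption 3 holds and that $m\ge2$ satisfies*
$$m\ \ge\ (R/\epsilon)^{6t}\;n\,\sigma_3^2\cdots\sigma_t^2\,\log^{t-1}(2m).$$
*Then Algorithm 2 runs in time polynomial in $m$ and $d$, and*
$$\mathbb E\,\mathcal L(\hat T)\le\min_{T\in\mathcal T_R}\mathcal L(T)+C\epsilon .$$

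Squared error is covered when $|Y|\le1$ and the comparison tensor is bounded by $1$. Take $\phi=(x-y)^2/4$ for $|x-y|\le2$, extend it linearly, and clip $\hat T$ to $[-1,1]$.

### 5.1 Discussion

Assumption 3 can hold with one number per index. For a rank-one sign tensor, a bit that is correct with probability $(1+\mu)/2$ gives $\sigma_\ell=1/\mu$.

It also covers latent variable models of unbounded rank. Suppose that $T(\mathbf i)=f(x_1(i_1),\dots,x_t(i_t))$, with $f$ continuous on $[0,1]^t$ and arbitrary latent values. Suppose that we see $\tilde x_\ell(i)=x_\ell(i)+N(0,\varsigma^2)$ for $\ell\ge3$, with $\varsigma$ known. Then $e^{\pi^2a^2\varsigma^2/2}\cos(\pi a\tilde x)$ is unbiased for $\cos(\pi ax)$. Linear combinations of products of these cosines approximate $f$ uniformly. Hence $O(n\log^{t-1}n)$ samples achieve any fixed accuracy, however large the constant $\varsigma$ is.

Our bounds control the average error under the sampling distribution. The entrywise bound of [18] has no analogue here, since some indices may never be sampled. Theorem 1 gives no explicit rate, and we have not optimized the powers of $\log n$ or $R/\epsilon$.

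### 5.2 When the Side Information Is Insufficient

A *noisy $k$-XOR equation* for a uniform secret $x\in\{\pm1\}^N$ consists of a uniform $c\in[N]^k$ and the label $x_{c_1}\cdots x_{c_k}e$, where $e$ is an independent sign of mean $7/8$. A *null equation* has an independent uniform label. We use the following standard conjecture; see [5, 7].

**Conjecture (Noisy XOR).** For all $k\ge3$ and $\delta>0$, every randomized polynomial time test distinguishes $N^{k/2-\delta}$ noisy equations from null equations with advantage $o(1)$.

**Theorem 3.** *Assume the conjecture. Fix $\beta_3,\dots,\beta_t\in(0,\frac12]$ and $\kappa>0$. Let $T=\lambda\,u_1\otimes\cdots\otimes u_t$, with uniform sign vectors and $\lambda=(7/8)^3$. Let positions be uniform, and let $Y\in\{\pm1\}$ have mean $T(\mathbf i)$. For $\ell\ge3$, let $W_\ell(i)$ independently equal $n^{\beta_\ell}u_\ell(i)$ with probability $n^{-\beta_\ell}$, and $0$ otherwise, so that $\sigma_\ell^2=n^{\beta_\ell}$. Then no polynomial time algorithm attains mean squared error at most $\lambda^2/2$ for all large $n$ from $n^{1-\kappa}\sigma_3^2\cdots\sigma_t^2$ samples.*

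For this side information, arbitrary data therefore have the same sample exponent as uniformly sampled rank-one data.

Now fix, for each mode, a finite set of types, a nonzero map $q_\ell$ from types to $[-1,1]^d$, and a channel from types to a finite alphabet. An adversary chooses the type of every index and a distribution on $[n]^t\times[-1,1]$. Row $i$ of $Q_\ell$ is $q_\ell$ evaluated at the type of $i$. The algorithm sees one independent channel output per index. It must come within $\epsilon$, in expected squared error, of the best tensor $(Q_1\otimes\cdots\otimes Q_t)\cdot\Lambda$ with $\|\Lambda\|_1\le1$. Call mode $\ell$ *covered* if some function of the channel output is an unbiased estimate of $q_\ell$ for every type.

**Theorem 4.** *Let $k$ be the number of modes that are not covered. If $k\le2$, then for every fixed $\epsilon$ the task can be solved in polynomial time from $O(n\log^{t-1}n)$ samples. If $k\ge3$ and the conjecture holds, then for some $\epsilon>0$ and every $\kappa>0$ it cannot be solved in polynomial time from $n^{k/2-\kappa}$ samples.*

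The conjecture also explains why Theorem 1 concerns CP models, whereas [18] allows any core whose collapsed matrices are well conditioned. Take $t=6$, uniform signs $a_\ell(i)$, factors $(1,a_\ell)$, all-ones weights, and
$$T\ \propto\ 1+\sum_{y<z}a_ya_z+(a_1-a_2)(a_3-a_4)(a_5-a_6).$$
Every collapsed core is a multiple of the identity. Sample uniformly from positions $(i,i,j,j,k,k)$, and reveal the sums $a_1+a_2$, $a_3+a_4$ and $a_5+a_6$ for free. They determine everything except the last term at positions where all three sums vanish. There the last term is proportional to a product of independent uniform signs attached to $i$, $j$ and $k$. With suitable bounded mean zero noise, estimating it is noisy 3-XOR.

### 5.3 Proof Sketch

Both upper bounds rest on the following lemma. It says that random weights may be replaced by their means when their indices are spread out within each row and each column.

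**Lemma 1.** *Let $g:\Sigma\to[-1,1]$ be fixed.*

*(a) Let $k_1,\dots,k_p$ be maps on $\Sigma$. Let the variables $Z_h(k)$ be independent, with $|\mathbb EZ_h(k)|\le2$, $|Z_h(k)|\le V_h$ and $\mathbb EZ_h(k)^2\le V_h$. Let $\gamma\le1$ and $\tau_h=\gamma^2/(V_h\log2|\Sigma|)$. Suppose that whenever $g(s)\ne0$ and $\emptyset\ne J\subseteq[p]$,*
$$\nu\big(k_J=k_J(s)\mid\alpha=\alpha(s)\big)\le\tau_J,$$
*and that the same holds with $\alpha'$ in place of $\alpha$. Then*
$$\mathbb E\Big\|g\Big(\prod_hZ_h(k_h)-\prod_h\mathbb EZ_h(k_h)\Big)\Big\|_\square\le6^p\gamma .$$

*(b) Let the variables $Z(k)\in[-1,1]$ be independent. If $\mathrm{coll}(k\mid\alpha)\le\zeta$ and $\mathrm{coll}(k\mid\alpha')\le\zeta$, then*
$$\mathbb E\|g\,(Z(k)-\mathbb EZ(k))\|_\square\le6\zeta^{1/4}\sqrt{\log2|\Sigma|}+4\sqrt\zeta .$$

The next two lemmas show that the algorithms create these conditions from any list of positions.

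**Lemma 2.** *If the constant in Theorem 1 is large enough, then for large $n$ Algorithm 1 discards at most a $t^2\zeta$ fraction of the list. Every retained class has at least $n/\zeta$ members and satisfies $\mathrm{coll}(i_z\mid i_y)\le\zeta$ whenever $z\not\preceq y$.*

**Lemma 3.** *Algorithm 2 has at most $D=2^tn/(\tau_3\cdots\tau_t)$ frequent patterns. If an observed position $\mathbf i$ has blocks $S_1,\dots,S_p$, then*
$$N(\mathbf i_{S_j\cup J})\le\tau_JN(\mathbf i_{S_j})\qquad\text{for all }j\text{ and all }\emptyset\ne J\subseteq S_{>j}\setminus\{2\}.$$

For Theorem 1, we show that $\hat K_z$ estimates a positive definite inner product between certain products of factors, and that these products determine $T$. For Theorem 2, the subroutine replaces the unknown factors by learned signs, one block at a time. Only the first replacement loses more than a small additive error.

**Lemma 4.** *In every round of Algorithm 2,*
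$$\mathbb E\,\nu[g_kh_k]\ge c_0\,\mathbb E\max_{U\in\mathcal A}\nu[g_kU]-C\gamma .$$

The factor $c_0$ does not depend on the noise in the side information. The number of rounds is therefore independent of that noise, which is why we can afford fresh draws in every round.

## References

[1] J. Abascal, V. Guruswami, P. Kothari. Strongly refuting all semi-random Boolean CSPs. SODA, 2021.

[2] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[3] N. Alon, I. Newman, A. Shen, G. Tardos, N. Vereshchagin. Partitioning multi-dimensional sets in a small number of "uniform" parts. *European J. Combin.*, 2007.

[4] A. Bandeira, K. Lucca, P. Nizić-Nikolac, R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. STOC, 2025.

[5] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. COLT, 2016.

[6] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inform. Process. Lett.*, 1987.

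[7] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016, 2026.

[8] V. Cohen-Addad, T. d'Orsi, A. Gupta, E. Lee, D. Panigrahi. Max-Cut with $\epsilon$-accurate predictions. Preprint, 2024.

[9] N. Ghadermarzy, Y. Plan, Ö. Yılmaz. Near-optimal sample complexity for convex tensor completion. *Inf. Inference*, 2019.

[10] S. Ghoshal, K. Makarychev, Y. Makarychev. Constraint satisfaction problems with advice. arXiv:2403.02212, 2024.

[11] V. Guruswami, P. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC, 2022.

[12] M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML, 2013.

[13] J. Li, M. K. Ng. Tensor completion using subspace information. arXiv:2609.24501, 2026.

[14] H. Luo, A. Ma, L. Stephan, Y. Zhu. Wedge sampling: efficient tensor completion with nearly-linear sample complexity. arXiv:2602.05869, 2026.

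[15] A. Montanari, N. Sun. Spectral algorithms for tensor completion. *Comm. Pure Appl. Math.*, 2018.

[16] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. COLT, 2005.

[17] J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

[18] C. L. Yu, X. Xi. Tensor completion with nearly linear samples given weak side information. *Proc. ACM Meas. Anal. Comput. Syst.*, 2022. arXiv:2007.00736.

[19] A. Zhang. Cross: efficient low-rank tensor completion. *Ann. Statist.*, 2019.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Consider the symmetric experiment in which all $m'$ members of the list have values and fair bits. For each $s$ with $b(s)=0$, let $\hat T(s)$ be the Phase 2 average with $s$ as the query. By exchangeability, the error in the theorem equals
$$\frac2{m'}\,\mathbb E\sum_{s:\,b(s)=0}(\hat T(s)-T(s))^2.\tag{1}$$
Condition on the positions. This fixes the classes and leaves the law of the factors unchanged. By Lemma 2, discarded samples contribute $o(1)$ to (1). Fix a retained class $\mathcal C$. All bounds below are uniform over the positions, with constants that may depend on the model in Assumption 1.

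For $S\subseteq[t]$, let $q_S(s)\in[-1,1]^r$ be the entrywise product of the vectors $q_\ell(i_\ell(s))$ over $\ell\in S$. Let $G_S$ be the entrywise product of the matrices $G_\ell$ over $\ell\in S$. Then $\mathbb Eq_Sq_S^T=G_S$, and $G_S$ is positive definite for $S\ne\emptyset$ by the Schur product theorem. For every mode $z$, put $p_z=q_{\{\ell:\,\ell\preceq z\}}$. On $\mathcal C$, this vector is a function of $i_z$.

Fix $z\in\mathcal Z$. Split the modes outside $F$ into three sets:
$$A=\{\ell\preceq o,\ \ell\not\preceq z\},\qquad B=\{\ell\preceq z,\ \ell\not\preceq o\},\qquad E=\{\ell\preceq o,\ \ell\preceq z\}.$$
We have $z\in B$, and $o\in A$ because $o$ is maximal.

*The collapsed matrix.* Let $\tilde\Lambda$ be the invertible diagonal matrix with entries $\tilde\lambda_a=\lambda_a\prod_{\ell\in F}\mu_{\ell a}$. Put $M(s)=q_A(s)^T\tilde\Lambda p_z(s)$. Since $q_A$ is a function of $i_o$, this $M$ is feasible in Step 2 for large $n$. We have
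$$X-M=(2bY-T)\prod_{\ell\in F}W_\ell+\sum_a\lambda_aq_{A,a}\,p_{z,a}\Big(\prod_{\ell\in F}q_{\ell a}W_\ell-\prod_{\ell\in F}\mu_{\ell a}\Big).$$
Given the factors and weights, the first term is bounded, has mean zero, and is independent across samples. Applying (F4) to the $4^n$ choices of signs bounds its expected cut norm by $O(\sqrt{n/|\mathcal C|})=O(\sqrt\zeta)$.

Telescope the second term one mode $\ell\in F$ at a time. Each summand is $q_{\ell a}W_\ell-\mu_{\ell a}$ times a bounded function that is independent of mode $\ell$. Condition on the other modes. By Lemma 2, both $\mathrm{coll}(i_\ell\mid i_o)$ and $\mathrm{coll}(i_\ell\mid i_z)$ are at most $\zeta$. Lemma 1(b) therefore bounds the expected cut norm by $O(1/\log n)$. By (F2),
$$\mathbb E\,\nu[(\hat M_z-M)^2]=O(L/\log n).\tag{2}$$

*The similarities.* Let $\Gamma=\tilde\Lambda G_A\tilde\Lambda$, which is positive definite. Put $K(s,s')=p_z(s)^T\Gamma p_z(s')$, which is feasible in Step 3 for large $n$. Under $\nu_2$, the two samples share their indices in $A$. Hence
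$$M(s)M(s')-K(s,s')=\sum_{a,a'}\tilde\lambda_a\tilde\lambda_{a'}\,p_{z,a}(s)\,p_{z,a'}(s')\Big(\prod_{\ell\in A}q_{\ell a}q_{\ell a'}-\prod_{\ell\in A}G_\ell(a,a')\Big).$$
The vector $p_z$ involves no mode of $A$. Both marginals of $\nu_2$ equal $\nu$, and each $\ell\in A$ satisfies $\ell\not\preceq z$. So the collision probability of $i_\ell$, given either $i_z(s)$ or $i_z(s')$, is at most $\zeta$. Telescoping and Lemma 1(b) again give expected cut norm $O(1/\log n)$.

Replacing $M(s)M(s')$ by $\hat M_z(s)\hat M_z(s')$ changes the cut norm by at most $2L\,\nu[|\hat M_z-M|]$. From (2) and (F2),
$$\mathbb E\,\nu_2[(\hat K_z-K)^2]=O\big(L^{5/2}/\sqrt{\log n}\big)=o(1).\tag{3}$$

*The landmarks.* Let $\tilde K_z$ denote the rounded similarities, and let $\Theta=\mathrm{diag}(q_E(s))$. For the analysis only, define
$$\hat\psi_z(s)=\frac1L\sum_j\tilde K_z(s,s_j)\,q_B(s_j),\qquad\psi_z(s)=G_B\Theta\Gamma p_z(s).$$
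Since $p_z(s_j)=\Theta q_B(s_j)$, replacing $\tilde K_z$ by $K$ in $\hat\psi_z$ gives $\hat G\Theta\Gamma p_z(s)$, where $\hat G=\frac1L\sum_jq_B(s_j)q_B(s_j)^T$. For $s\sim\nu$, each pair $(s,s_j)$ has law $\nu_2$ independently of $\hat K_z$. By (3), the replacement has mean square error $o(1)$.

Each summand of $\hat G$ has mean $G_B$. Given the landmarks, two summands are independent unless their landmarks share an index in some mode of $B$. By Lemma 2, this has probability at most $t\zeta$ when $s\sim\nu$. Thus $\mathbb E\|\hat G-G_B\|_F^2=O(1/L+\zeta)$, and
$$\mathbb E\,\nu\big[\|\hat\psi_z-\psi_z\|^2\big]=o(1).\tag{4}$$

*Signatures nearly determine the tensor.* Regard $T$ and
$$\Psi=\big((q_\ell)_{\ell\preceq o},\ (\psi_z)_{z\in\mathcal Z}\big)$$
as polynomial functions of $(q_1,\dots,q_t)\in[-1,1]^{rt}$. We claim that two points with the same $\Psi$ have the same $T$.

They clearly have the same $p_z$ for $z\preceq o$. For $z\in\mathcal Z$, they have the same $\Theta$, so the difference $w$ of their vectors $p_z$ lies in the range of $\Theta$. Since $G_B$ is invertible, $\Theta\Gamma w=0$. Hence $w^T\Gamma w=0$, and so $w=0$. Thus the two points have the same $p_z$ for every $z$.

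Now fix $a$. If some $p_{z,a}$ vanishes, then $\prod_\ell q_{\ell a}$ vanishes at both points. Otherwise every $q_{\ell a}$ is nonzero. The product of $q_{\ell a}$ over the $\preceq$-equivalence class of $z$ is then $p_{z,a}$ divided by the products over the strictly lower equivalence classes. By induction, all these products agree at the two points. Multiplying them proves the claim.

By compactness, there is a bounded nondecreasing function $\omega$ with $\omega(\delta)\to0$ as $\delta\to0$, such that points whose values of $\Psi$ are within $\delta$ have values of $T$ within $\omega(\delta)$. One such function serves all of the finitely many choices of $\preceq$ and $o$.

Let $\hat\Psi(s)$ be $\Psi(s)$ with each $\psi_z$ replaced by $\hat\psi_z$. It depends on $s$ only through its signature. Let $T^\circ(s)$ be the value of $T$ at a point of the cube whose image under $\Psi$ is nearest to $\hat\Psi(s)$, with ties broken by a fixed rule. Then $T^\circ$ also depends only on the signature, and $|T^\circ-T|\le\omega(2\|\hat\Psi-\Psi\|)$. By (4),
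$$\mathbb E\,\nu[(T^\circ-T)^2]=o(1).$$

*Averaging.* Condition on everything except the values with bit $0$, which Phase 1 does not use. A *cell* is the set of members of $\mathcal C$ with bit $0$ and a given signature. In a cell of size $k\ge2$, the variances of the $k$ averages sum to at most $k/(k-1)\le2$. Since $T^\circ$ is constant on the cell, their squared biases sum to at most $4\sum_s(T(s)-T^\circ(s))^2$. A cell of size one contributes error at most $1$.

For large $n$, the number of cells is at most
$$n(2L^2+1)^{tL}\le n\log n\le\zeta|\mathcal C|\log n=o(|\mathcal C|).$$
The class therefore contributes $o(|\mathcal C|)$ to the expected sum in (1). Summing over classes completes the proof. ∎

### A.2 Proof of Theorem 2

Fix $T\in\mathcal T_R$ and put $R'=R/c_0$. Each $T_k$ is bounded by $R'$. The smoothed loss $\phi_\epsilon$ is convex and lies within $\epsilon$ of $\phi$. Its derivative lies in $[-1,1]$ and is $(1/\epsilon)$-Lipschitz. Let
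$$\Delta_k=\nu[\phi_\epsilon(T_k,Y)-\phi_\epsilon(T,Y)].$$
By smoothness,
$$\Delta_k\le\Delta_{k-1}-\eta_k\,\nu[g_k(R'h_k-T_{k-1})]+2\eta_k^2R'^2/\epsilon .$$
Lemma 4 gives $\mathbb E\,\nu[g_kR'h_k]\ge\mathbb E\,\nu[g_kT]-C\epsilon$. Convexity gives $\nu[g_k(T-T_{k-1})]\ge\Delta_{k-1}$. Therefore
$$\mathbb E\Delta_k\le(1-\eta_k)\,\mathbb E\Delta_{k-1}+C\eta_k\epsilon+2\eta_k^2R'^2/\epsilon .$$
Multiplying by $k(k+1)$ and summing over $k$, we get
$$\mathbb E\Delta_I\le C\epsilon+\frac{8R'^2}{\epsilon(I+1)}\le C\epsilon .$$
So the expected empirical risk of $\hat T$ is at most $\mathcal L(T)+C\epsilon$.

It remains to pass to the true risk. The function $\hat T$ is determined by the set of frequent patterns, together with one sign for each round, partition and frequent pattern. There are at most $(n+1)^t$ possible patterns, and $n\le m$. By Lemma 3, $\hat T$ belongs to a deterministic family $\mathcal H$ with
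$$\log|\mathcal H|\le CD(\log2m+I).$$
Our parameters satisfy $1/\tau_\ell\le C\gamma^{-6}\sigma_\ell^2\log2m$. The assumed bound on $m$ then gives $\log|\mathcal H|\le C\gamma^2m$.

Subtracting $\phi(0,Y)$ from the loss does not affect the claim, and it makes the loss of every member of $\mathcal H$ bounded by $R'$. By (F4), the true risk of $\hat T$ exceeds its empirical risk by at most $CR'\gamma\le C\epsilon$ in expectation. ∎

### A.3 Concentration of Collapsed Matrices

*Proof of Lemma 1.* (a) Put $\xi_h=Z_h-\mathbb EZ_h$, so that $|\xi_h|\le2V_h$ and $\mathbb E\xi_h^2\le V_h$. We first prove the following statement by induction on $|J|$, for arbitrary row and column maps.

Let $w,w':\Sigma\to[0,\infty)$. Suppose that for every $J'\subseteq J$, including $J'=\emptyset$:

- the sum of $w$ over each level set of $(\alpha,k_{J'})$ is at most $\rho\,\tau_{J'}$;
- the sum of $w'$ over each level set of $(\alpha',k_{J'})$ is at most $\rho'\tau_{J'}$.

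If $|c(s)|\le\sqrt{w(s)w'(s)}$, then the matrix $A=\sum_sc(s)\prod_{h\in J}\xi_h(k_h(s))\,e_{\alpha(s)}e_{\alpha'(s)}^T$ satisfies
$$\mathbb E\|A\|\le(4\gamma)^{|J|}\sqrt{\rho\rho'}.\tag{5}$$

For $J=\emptyset$, Cauchy–Schwarz gives
$$|u^TAv|^2\le\Big(\sum_sw(s)u_{\alpha(s)}^2\Big)\Big(\sum_sw'(s)v_{\alpha'(s)}^2\Big)\le\rho\rho'\|u\|^2\|v\|^2.$$

Otherwise choose $h\in J$ and write $A=\sum_k\xi_h(k)A_k$. Let $A^{\rm hor}$, $A^{\rm ver}$ and $A^{\rm diag}$ arrange the matrices $A_k$ horizontally, vertically and block diagonally. Condition on the variables with index other than $h$. The matrix $A$ has at most $|\Sigma|$ rows and at most $|\Sigma|$ columns, so (F3) bounds its expected norm by
$$\sqrt{2V_h\log2|\Sigma|}\,\big(\|A^{\rm hor}\|+\|A^{\rm ver}\|\big)+\tfrac23V_h\log(2|\Sigma|)\,\|A^{\rm diag}\| .$$
The three arrangements have the same form as $A$, with index set $J\setminus\{h\}$. The map $k_h$ is appended to the column map, the row map, or both. They satisfy the hypothesis with parameters $(\rho,\rho'\tau_h)$, $(\rho\tau_h,\rho')$ and $(\rho\tau_h,\rho'\tau_h)$, respectively. By induction,
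$$\mathbb E\|A\|\le\big(2\sqrt2\,\gamma+\tfrac23\gamma^2\big)(4\gamma)^{|J|-1}\sqrt{\rho\rho'},$$
which proves (5).

Now take $w(s)=\mathbf 1[g(s)\ne0]\,\nu(s)/\nu(\alpha=\alpha(s))$, and define $w'$ likewise from $\alpha'$. The hypothesis holds with $\rho=\rho'=1$. For $|g'|\le|g|$, set $c=g'\sqrt{ww'}$. Then
$$\nu\Big[g'\prod_{h\in J}\xi_h(k_h)\,u(\alpha)v(\alpha')\Big]=\tilde u^TA\tilde v,$$
where $\tilde u_a=u(a)\sqrt{\nu(\alpha=a)}$ and $\tilde v$ is defined similarly. Both vectors have norm at most $1$. So $g'\prod_{h\in J}\xi_h$ has expected cut norm at most $(4\gamma)^{|J|}$. Expanding $\prod_h(\mathbb EZ_h+\xi_h)$ gives the bound $(2+4\gamma)^p-2^p\le6^p\gamma$.

(b) By Markov's inequality, the set on which either conditional probability exceeds $\sqrt\zeta$ has measure at most $2\sqrt\zeta$. It contributes at most $4\sqrt\zeta$. On its complement, apply (a) with $p=1$, $V_1=1$ and $\gamma=\zeta^{1/4}\sqrt{\log2|\Sigma|}$. If this $\gamma$ exceeds $1$, the bound is trivial. ∎

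### A.4 Decomposing the Observed Positions

*Proof of Lemma 2.* Every sample has a level, because its $t(t-1)$ ratios cannot meet all $t^2$ disjoint intervals. At level $u$, each record takes at most $1+1/\theta_u$ values, so there are at most $P_u$ classes. Hence at most $\zeta m'$ samples are discarded at each level.

The recursion defining $P_u$ shows that $P_{t^2}/\zeta^2\le\log^Cn$ for large $n$. With this constant, every retained class has at least $\zeta m'/P_u\ge n/\zeta$ members.

If the record for $(y,z)$ is nonzero on $\mathcal C$, then that record and $i_y$ determine $i_z$. So $z\not\preceq y$ forces the record to be zero. By the definition of the level, $N(i_y,i_z)<\theta_{u+1}N(i_y)$ then holds throughout $\mathcal C$. Writing $N_{\mathcal C}$ for counts within the class,
$$\mathrm{coll}(i_z\mid i_y)\le\frac1{|\mathcal C|}\sum_{s\in\mathcal C}\frac{\theta_{u+1}N(i_y(s))}{N_{\mathcal C}(i_y(s))}\le\frac{\theta_{u+1}m'}{|\mathcal C|}\le\frac{\theta_{u+1}P_u}{\zeta}=\zeta .\qquad∎$$

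*Proof of Lemma 3.* Fix $S=\{\ell\}\cup J$ and $i_\ell$. The counts $N(\mathbf i_S)$ sum to $N(i_\ell)$, so at most $1/\tau_J$ of these patterns are frequent. Summing over $S$ and $i_\ell$ gives the first claim.

For the second claim, let $\ell=\min S_j$. The larger set $S_j\cup J$ was available when $S_j$ was chosen, so its pattern is not frequent. Since $N(i_\ell)>0$ and $\mathbf i_{S_j}$ is frequent,
$$N(\mathbf i_{S_j\cup J})<\tau_J\,\tau_{S_j\setminus\{\ell\}}N(i_\ell)\le\tau_JN(\mathbf i_{S_j}).\qquad∎$$

### A.5 Replacing Factors One Block at a Time

*Proof of Lemma 4.* Condition on the samples, and write $g=g_k$. Let $U\in\mathcal A$ maximize $\nu[gU]$, and let $\mathbf a$ be its column indices. Both are determined before the round begins. It suffices to bound $\nu[gh_{\mathbf a}]$ from below.

Fix a partition $\pi$ with $p$ blocks, and put $Q_{>j}=\prod_{\ell\in S_{>j}}Q_\ell(i_\ell,a_\ell)$ for $j\ge2$. Define
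$$\Phi_1=\nu[g_\pi U],\qquad\Phi_j=\nu[g_\pi v_1\cdots v_jQ_{>j}]\quad(2\le j\le p).$$
Then $\Phi_p=\nu[g_\pi h_{\mathbf a}]$. Let $e_2$ be the cut norm of $g_\pi(Z_{>2}-Q_{>2})$ for the maps $(\mathbf i_{S_1},\mathbf i_{S_2})$. For $j\ge3$, let $e_j$ be the cut norm of $g_\pi v_1\cdots v_{j-1}(Z_{>j}-Q_{>j})$ for the maps $(\mathbf i_{S_j},\mathbf i_{S_j})$.

The product of the factors of $U$ within any block is a $[-1,1]$-valued function of that block. It is therefore a competitor in the maximization that chooses the signs for the block. This gives
$$\Phi_2\ge c_0(\Phi_1-e_2)-e_2,\qquad\Phi_j\ge\Phi_{j-1}-2e_j\quad(j\ge3).$$
Hence $\nu[g_\pi h_{\mathbf a}]\ge c_0\nu[g_\pi U]-2\sum_je_j$. There are at most $t^t$ partitions, so it remains to show that $\mathbb Ee_j\le C\gamma$.

Consider the draw $Z^{(j)}$, and call a row *used* if its color belongs to an earlier draw. Condition on the set of used rows, their colors and their contents. This fixes $g$, $\mathbf a$ and all signs chosen so far. The rows of the new draw are conditionally independent, and the used rows are zero. In an unused row, each entry has magnitude and second moment at most $V_\ell$. Its mean is $\mathbb E\bar W_\ell(i,a)$, which is within $\gamma$ of $Q_\ell(i,a)$ because
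$$\mathbb E\big[|W_\ell(i,a)|\,\mathbf 1[|W_\ell(i,a)|>\sigma_\ell^2/\gamma]\big]\le\gamma .$$

Lemma 3 verifies the remaining hypothesis of Lemma 1(a). Replacing $Z_{>j}$ by its conditional mean therefore costs at most $6^t\gamma$ in expected cut norm.

On a sample that touches no used row in the modes $S_{>j}$, this conditional mean is within $2^t\gamma$ of $Q_{>j}$. On any other sample it is zero, and so is within $1$ of $Q_{>j}$. Each row is used with probability at most $tI/H\le\gamma$, so the expected fraction of such samples is at most $t\gamma$. Thus $\mathbb Ee_j\le C\gamma$. ∎

### A.6 Proof of Theorem 3

We may assume that $\kappa<1$. Put $N=2n$, $K=2t+1$ and $\delta=\kappa/4$. From an algorithm that contradicts the theorem, we build a test for $N^{K/2-\delta}$ equations of arity $K$. Split these equations into a constant number of equal batches.

*Producing equations of every arity.* We use resolution, as in [7]. Take two independent lists of $M_1,M_2\le N^c$ equations. For each value of the first $c$ indices that occurs in both lists, multiply the first equation with that value from each list, and delete the matched indices. No equation is reused, and the selection ignores the other indices and the labels. The outputs are therefore independent equations with uniform indices. Their biases multiply, and null inputs give null outputs.

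The number of outputs has mean at least $M_1M_2/(4N^c)$. Its variance is at most its mean, because occupancy indicators are negatively correlated.

For even $j$ with $4\le j\le2t$, match two batches with $c=K-j/2$. With high probability this gives $\Omega(N^{j/2-2\delta})$ equations of arity $j$. For odd $j$ with $3\le j\le t$, first produce equations of the even arity $K-j$, and match them against a fresh batch with $c=K-j$. This gives $\Omega(N^{j/2-3\delta})$ equations of arity $j$.

After adding noise in the even case, we have $\Omega(n^{j/2-3\kappa/4})$ independent equations of each arity $j=3,\dots,t$. All have bias $\lambda$ and the same secret $x$.

*Producing a tensor instance.* Choose the revealed indices, meaning those with $W_\ell(i)\ne0$, from their prescribed law. With high probability, mode $\ell\ge3$ has at most $2n^{1-\beta_\ell}$ of them. Let $m=\lfloor n^{1-\kappa+\sum\beta_\ell}\rfloor$, and draw $m+1$ uniform positions.

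For each position, let $J\supseteq\{1,2\}$ be the set of modes in which its index is unrevealed. Since $\beta_\ell\le\frac12$, the expected number of positions with a given $J$ is
$$O\Big(m\prod_{\ell\notin J}n^{-\beta_\ell}\Big)=O\big(n^{|J|/2-\kappa}\big).\tag{6}$$

The positions with $J=\{1,2\}$ define a random bipartite multigraph on the indices of the first two modes. Fix an integer $B>1/\kappa$. The expected number of subtrees with $B$ edges is $O(n^{B+1}n^{-(1+\kappa)B})=o(1)$. With high probability, every component therefore has at most $B$ vertices.

Number the components by elements of $[N]$. For $\ell\le2$, let $\chi_\ell(i)$ be the component of $i$. For $\ell\ge3$, let $\chi_\ell(i)=i$. Draw independent uniform signs $\rho_\ell(i)$, and define implicitly
$$u_\ell(i)=\begin{cases}\rho_\ell(i)&\text{if }i\text{ is revealed},\\ \rho_\ell(i)\,x_{\chi_\ell(i)}&\text{otherwise.}\end{cases}$$
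We can compute $W$ without knowing $x$. At a position with $J=\{1,2\}$, the two secret bits cancel, so we can also generate its value.

At a position with $|J|\ge3$, we resample the unrevealed indices. Take an unused equation $(c_\ell)_{\ell\in J}$ of arity $|J|$. For each $\ell\in J$, choose a uniform rank in $[B]$, and select the unrevealed index of that rank in $\chi_\ell^{-1}(c_\ell)$. If one of these indices does not exist, reject the equation and try again.

In each attempt, every unrevealed index of mode $\ell$ is selected with probability $1/(NB)$. Accepted tuples are therefore uniform, and acceptance has probability at least $(4B)^{-t}$. Assign to the position the label of the accepted equation times $\prod_\ell\rho_\ell(i_\ell)$. By (6) and Markov's inequality, we run out of equations with probability $o(1)$.

*The test.* In the planted case, the signs $\rho$ make $u$ uniform and independent of the revealed sets, the positions and the noise. The instance is thus within $o(1)$ in total variation of the one in the theorem.

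Run the algorithm on the first $m$ samples, and clip its output to $[-1,1]$. Accept with probability $(1+Y\hat T(\mathbf i))/2$, evaluated at the last sample. In the planted case,
$$\lambda^2-2\,\mathbb E[T\hat T]\le\mathbb E(\hat T-T)^2\le\lambda^2/2+o(1),$$
so $\mathbb E[Y\hat T]\ge\lambda^2/4-o(1)$.

In the null case, the last position has $|J|\ge3$ with probability $1-o(1)$, and its value is then an independent uniform sign. So $\mathbb E[Y\hat T]=o(1)$. The test has constant advantage, which contradicts the conjecture. ∎

### A.7 Proof of Theorem 4

If $k\le2$, order the modes so that modes $3,\dots,t$ are covered. The unbiased estimates are bounded because the alphabets are finite. Theorem 2 then applies with constant $\sigma_\ell$ and $R=1$.

Suppose that $k\ge3$, and consider an uncovered mode $\ell$. Some coordinate $q_{\ell a_\ell}$ lies outside the linear space of functions of the form $\mathbb E[w(\text{output})\mid\text{type}]$. Hence some signed measure on types annihilates this space and gives $q_{\ell a_\ell}$ a positive integral. The space contains the constants, so the measure has total mass zero. After scaling, it is a difference $\varpi_{\ell,+}-\varpi_{\ell,-}$ of probability measures. These two measures induce the same law of the channel output, and their means of $q_{\ell a_\ell}$ differ by some $2b_\ell>0$.

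Take $k$-XOR equations with secret $x\in\{\pm1\}^n$. Use their indices as the coordinates in the uncovered modes, the index $1$ in the other modes, and their labels as the values. In an uncovered mode, give index $i$ an independent type drawn from $\varpi_{\ell,x_i}$. In a covered mode, give every index one fixed type for which some coordinate $q_{\ell a_\ell}$ equals a number $b_\ell\ne0$.

The channel outputs are independent of $x$, so we can generate them without the secret. Conditionally on $x$ and the types, we have a valid instance of the task.

Let $U=\bigotimes_\ell Q_\ell(\cdot,a_\ell)$ and $b=\frac78\prod_\ell b_\ell$. The indices of an equation are distinct with probability $1-o(1)$. Averaging over the secret and the types therefore gives $\mathbb E[YU]=b+o(1)$. The admissible tensor $bU$ thus has expected squared error at most $1-b^2+o(1)$.

An algorithm with accuracy $\epsilon=b^2/2$ would, after clipping, achieve $\mathbb E[Y\hat T]\ge b^2/4-o(1)$ on a held-out equation. For null equations this expectation is zero. The test from Section A.6 would then distinguish the two cases from $n^{k/2-\kappa}+1$ equations, which contradicts the conjecture. ∎
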